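\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\yd}{y^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xo}{x^{\circ}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ran}{\operatorname{Range}}
\newcommand{\one}{\mathbf 1}
\newcommand{\kap}{\underline\kappa}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[False minimizers in regularization with $\ell^0$-term]{Tikhonov regularization with $\ell^0$-term and a convex penalty: critical basis smoothness for the absence of false local minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an injective ill-posed equation $Ax=y$ with a sparse solution, we ask whether the Tikhonov functional with an $\ell^0$-term and an $\ell^p$-penalty, $1<p\le2$, still has local minimizers with wrong support when the noise level $\delta$ is small. The answer depends on the exponent $\nu$ for which the active basis elements lie in the range of $(A^*A)^\nu$, and we determine the critical exponents for every $p$. For $p=2$ they are $1/3$ for coordinatewise minimizers and $1/6$ for minimizers with respect to stepwise changes of the support. For compact $A$ and a fixed ratio of the two penalty weights they are $1/2$ and $1/4$. At and above the critical exponent, suitable weights leave exactly one local minimizer of the given type. It is global, has the exact support and converges linearly in $\ell^1$. No coherence or restricted isometry condition is needed. For $p=2$ and $\nu\ge1/3$, iterative thresholding converges to it from every starting point and finds the support in $\mathcal O(\delta^{-1}\log(1/\delta))$ steps. Below the critical exponents we construct compact operators for which all small weights produce false minimizers, even with exact data.
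\end{abstract}

\maketitle

\section{Introduction}\label{se1}

Counting nonzero components is the most direct way to promote sparsity in variational regularization, but an $\ell^0$-penalty on its own need not stabilize an ill-posed problem \cite{Lorenz08}. For this reason it was combined with the squared $\ell^2$-norm in \cite{WLMC13}. Wang, Lu, Hofmann and Cheng \cite{WLHC} allowed general convex complements, among them powers of $\ell^p$-norms. They proved linear $\ell^1$-convergence rates when the basis elements lie in the range of the adjoint operator. These results concern global minimizers, whose computation is a combinatorial problem (cf.~\cite{Nat95}). The experiments in \cite{WLHC}, on the other hand, use a Gibbs sampler, which changes one component at a time. It is therefore natural to ask whether the functional, for small noise, has any points at which a local method can get stuck. For an injective matrix one can exclude such points by means of the smallest singular value. For an ill-posed problem that argument is not available.

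Let $A:\ell^2\to Y$ be an injective bounded linear operator into a real Hilbert space $Y$. We consider the equation
\begin{equation}\label{eq:opeq}
Ax=y,\qquad x\in\ell^2,\quad y\in Y,
\end{equation}
with a solution $\xdag\neq0$ in the set $\ell^0$ of finitely supported sequences, and with data $\yd$ satisfying $\|y-\yd\|\le\delta$. We write $I:=\supp\xdag$, $\|x\|_0:=|\supp x|$ and $\|\cdot\|_p$ for the $\ell^p$-norm, and $e^{(i)}$ denotes the $i$-th unit sequence. For $1<p\le2$ and weights $\alpha,\beta>0$ the Tikhonov functional is
\begin{equation}\label{eq:Tik}
\Phi(x):=f(x)+\alpha\|x\|_0,\qquad f(x):=\frac12\|Ax-\yd\|^2+\frac\beta p\|x\|_p^p .
\end{equation}
In \cite{WLHC} one has $\beta=\eta\alpha$ with a fixed $\eta>0$. We treat this case as well as that of independent weights.

Local minimality in the norm topology carries no information here, since minimizing $f$ on any finite set of indices yields such a point (cf.~\cite{Nik13}). We use two notions that correspond to algorithms. An element $x\in\ell^0$ is called
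\begin{itemize}
\item a \emph{coordinatewise minimizer} if $\Phi(x)\le\Phi(x+te^{(i)})$ for all $i\in\mathbb N$ and $t\in\mathbb R$;
\item a \emph{stepwise minimizer} if $\Phi(x)\le\Phi(z)$ for all $z\in\ell^0$ whose support differs from that of $x$ in at most one index.
\end{itemize}
Coordinate descent stops at points of the first kind. Forward--backward selection, which refits all active components after each change, stops at points of the second kind. Global minimizers are stepwise minimizers, and these are coordinatewise minimizers. A minimizer of any of the three types is called \emph{false} if its support is not $I$.

The goal of this paper is to determine the smallest exponent $\nu$ for which the conditions $e^{(i)}\in\Ran((A^*A)^\nu)$, $i\in I$, allow one to exclude false minimizers by a choice of the weights. For $p=2$ and compact $A$ the answer is as follows.
\begin{center}
\begin{tabular}{lcc}
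\hline
 & $\beta=\eta\alpha$, $\eta$ fixed & $\alpha,\beta$ independent\\ \hline
coordinatewise minimizers & $1/2$ & $1/3$\\
stepwise minimizers & $1/4$ & $1/6$\\ \hline
\end{tabular}
\end{center}
The entry $1/2$ is the range condition used in \cite{WLHC}. At and above each entry there is, for small $\delta$, only one minimizer $x$ of the respective type. It is the global minimizer and satisfies
\begin{equation}\label{eq:rate}
\supp x=I,\qquad \|x-\xdag\|_1=\mathcal O(\delta)\quad\text{as}\quad\delta\to0 .
\end{equation}
Below each entry there are operators for which no small weights exclude false minimizers. Theorem~\ref{thm:crit} gives the table for all $1<p\le2$.

Hierarchies of local minimizers of \eqref{eq:Tik} in finite dimensions are studied by Hazimeh and Mazumder \cite{HazMaz20}. Iterative thresholding is known to converge to points satisfying necessary optimality conditions, see \cite{BluDav08} and, for related penalties in infinite dimensions, \cite{BLR15}. The closest results on the quality of such points are those of Jiao, Jin and Lu \cite{JJL15} and of Carlsson, Gerosa and Olsson \cite{CGO20}. They control coordinatewise minimizers or stationary points of small cardinality under coherence or restricted isometry type conditions. Loh and Wainwright \cite{LohWai17} obtain uniqueness of stationary points for continuous non-convex penalties under restricted strong convexity. These papers cover underdetermined systems, which we do not. Their hypotheses, however, are not suited to ill-posed problems: a compact operator has no positive lower restricted isometry constant, and its normalized columns may have coherence one. For ill-posed problems, Obmann and Haltmeier \cite{ObmHal23} prove rates for critical points under a source condition and a restriction on the non-convexity, and exact support recovery for the convex $\ell^1$-penalty is treated in \cite{LST11}. We know of no earlier work that determines the smoothness needed to exclude false minimizers.

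The paper is organized as follows. Section~\ref{se2} contains the assumptions and an energy gap on which the positive results rest. Uniqueness, convergence rates and iterative thresholding are treated in Section~\ref{se3}. In Section~\ref{se4} a special family of block operators shows that the conditions are sharp. Section~\ref{se5} gives an example and discusses the scope of the results.

\section{An energy gap approach}\label{se2}

We work under the following two assumptions.

\begin{assumption}\label{ass:basic}
The operator $A$, the solution $\xdag$, the data $\yd$ and the exponent $p$ are as in Section~\ref{se1}. A number $L>\|A\|^2$ is fixed, and $0<\alpha\le1$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For some $0<\nu\le1/2$ we have $e^{(i)}\in\Ran((A^*A)^\nu)$ for all $i\in I$.
\end{assumption}

\begin{remark}\label{rem:K}
Assumption~\ref{ass:smooth} becomes weaker as $\nu$ decreases. For $\nu=1/2$ it says that $e^{(i)}=A^*\omega_i$ with $\omega_i\in Y$. Then $\sum_{i\in I}|h_i|\le K\|Ah\|$ for all $h\in\ell^2$, where $K:=\sum_{i\in I}\|\omega_i\|$.
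\end{remark}

Let $\Sigma$ be the span of $e^{(i)}$, $i\in I$, and let $h=h_I+h_{I^c}$ be the corresponding splitting of $h\in\ell^2$. We set
\[
\kap:=\min_{i\in I}|\xdag_i|,\qquad c_0:=\|\xdag\|_\infty^{p-1},\qquad J:=\inf_{0\ne h\in\Sigma}\frac{\|Ah\|}{\|h\|_1}>0 .
\]
As in \cite{GHS08}, the estimate $J\|h_I\|_1\le\|Ah\|+\|A\|\,\|h_{I^c}\|_2$ gives a constant $C_0$ with
\begin{equation}\label{eq:split}
\|h\|_2\le C_0\big(\|Ah\|+\|h_{I^c}\|_2\big)\qquad\text{for all } h\in\ell^2 .
\end{equation}
With $\psi(t):=\sgn(t)|t|^{p-1}$ applied componentwise, we write $\nabla f(x):=A^*(Ax-\yd)+\beta\psi(x)$ for $x\in\ell^0$. For $h\in\ell^0$ we introduce an energy and a perturbation term,
\[
E(h):=\|Ah\|^2+\beta\|h_{I^c}\|_p^p,\qquad N(h):=\delta\|Ah\|+c_0\beta\|h_I\|_1 ,
\]
together with the two levels
\[
\Lambda:=\sup\{4N(h):\ E(h)\le4N(h)\},\qquad \Gamma:=\inf\{E(h):\ \|h_I\|_1\ge\kap\}.
\]
Thus $E(h)>\Lambda$ implies $N(h)<E(h)/4$, and $E(x-\xdag)\ge\Gamma$ whenever $I\not\subset\supp x$.

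\begin{lemma}\label{lem:basic}
For $x\in\ell^0$ and $h=x-\xdag$ we have
\begin{align}
\langle\nabla f(x),h\rangle&\ge E(h)-N(h),\label{eq:I1}\\
f(x)-f(\xdag)&\ge\tfrac12E(h)-N(h).\label{eq:I2}
\end{align}
\end{lemma}

\begin{proof}
The misfit contributes at least $\|Ah\|^2-\delta\|Ah\|$ to the left-hand side of \eqref{eq:I1} and at least $\frac12\|Ah\|^2-\delta\|Ah\|$ to that of \eqref{eq:I2}. The indices outside $I$ contribute $\beta\|h_{I^c}\|_p^p$ and $\frac\beta p\|h_{I^c}\|_p^p$, respectively. By convexity, an index $i\in I$ contributes at least $\beta\psi(\xdag_i)h_i\ge-c_0\beta|h_i|$ in both cases.
\end{proof}

The sizes of the two levels are described by the exponents
\begin{equation}\label{eq:theta}
\theta_0(\nu):=\frac{2(1-2\nu)}{1-(2-p)\nu},\qquad
\theta_c(\nu):=\frac{2\nu}{p-1+(2-p)\nu},\qquad
\theta_s(\nu):=1+\frac p2\,\theta_c(\nu).
\end{equation}
As $\nu$ runs from $0$ to $1/2$, $\theta_0$ decreases from $2$ to $0$, $\theta_c$ increases from $0$ to $2/p$, and $\theta_s$ increases from $1$ to $2$. Moreover, $\theta_c<\theta_s$. For $p=2$ the three exponents are $2-4\nu$, $2\nu$ and $1+2\nu$. We write $u\asymp v$ if $u/v$ stays between two fixed positive constants.

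\begin{lemma}\label{lem:levels}
Let Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold. If $\nu<1/2$ and $\beta\asymp\delta$, then
\[
\Gamma/\delta^{\theta_0(\nu)/2}\to\infty\qquad\text{and}\qquad\Lambda/\delta^{\theta_s(\nu)}\to0\qquad\text{as}\quad\delta\to0 .
\]
If $\nu=1/2$, then $\Gamma\ge\kap^2/K^2$ and $\Lambda\le16(\delta+c_0K\beta)^2$.
\end{lemma}

\begin{proof}
The case $\nu=1/2$ follows from Remark~\ref{rem:K}. Let $\nu<1/2$ and $e^{(i)}=(A^*A)^\nu w_i$. Since $A$ is injective, we can write $w_i=w_i'+(A^*A)^{1/2-\nu}w_i''$ with $\|w_i'\|_2$ as small as we like. The interpolation inequality for powers of $A^*A$ gives
\[
|h_i|\le\|w_i'\|_2\,\|Ah\|^{2\nu}\|h\|_2^{1-2\nu}+\|w_i''\|_2\,\|Ah\| .
\]
Set $b:=(1-2\nu)/p$ and $a:=\nu+b<1$. Using \eqref{eq:split} and $\|h_{I^c}\|_2\le\|h_{I^c}\|_p\le(E(h)/\beta)^{1/p}$, we find for every $\varepsilon>0$ a constant $C_\varepsilon$, independent of $\beta$ and $\delta$, with
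\[
\|h_I\|_1\le\varepsilon\beta^{-b}E(h)^a+C_\varepsilon E(h)^{1/2}.
\]
If $\|h_I\|_1\ge\kap$, one of the two terms on the right is at least $\kap/2$. Hence
\[
\Gamma\ge\min\big\{(\kap/2\varepsilon)^{1/a}\beta^{b/a},\ (\kap/2C_\varepsilon)^2\big\}.
\]
If $T:=4N(h)\ge E(h)$, then $T\le4c_0\varepsilon\beta^{1-b}T^a+4(\delta+c_0C_\varepsilon\beta)T^{1/2}$. Hence
\[
\Lambda\le\max\big\{(8c_0\varepsilon)^{1/(1-a)}\beta^{(1-b)/(1-a)},\ 64(\delta+c_0C_\varepsilon\beta)^2\big\}.
\]
Now $b/a=\theta_0/2>0$ and $(1-b)/(1-a)=\theta_s<2$. Letting first $\delta\to0$ and then $\varepsilon\to0$ proves the lemma.
\end{proof}

We also need the standard optimality conditions for a single component. Put
\[
\lambda:=(1+L/2)\sqrt\alpha+\beta .
\]

\begin{lemma}\label{lem:scalar}
Let $0\le l\le L$ and $v\in\mathbb R$, and let $t$ minimize $s\mapsto\frac l2s^2-vs+\frac\beta p|s|^p+\alpha\sgn|s|$. If $t=0$, then $|v|\le\lambda$. If $t\neq0$, then $v=lt+\beta\psi(t)$ and $\frac l2t^2+\beta|t|^p\ge\alpha$.
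\end{lemma}

\begin{proof}
If $t=0$, compare with $s=\pm\sqrt\alpha$. If $t\ne0$, the derivative vanishes at $t$. The minimal value is then $\alpha-\frac l2t^2-(1-\frac1p)\beta|t|^p$, and it cannot exceed the value $0$ at $s=0$.
\end{proof}

The next lemma is the key step. Under a gap condition, the optimality conditions cannot hold at energies above $\Lambda$, however large the support is.

\begin{lemma}\label{lem:gap}
Let Assumption~\ref{ass:basic} hold, and suppose that
\begin{equation}\label{eq:gap}
\Lambda<\Gamma\qquad\text{and}\qquad4\lambda\|\xdag\|_1\le\Gamma .
\end{equation}
Let $x\in\ell^0$ and $h=x-\xdag$.
\begin{itemize}
\item[(a)] If $g\in\ell^2$ vanishes on $\supp x$ and $\|g\|_\infty\le\lambda$, then $E(h)\le\Lambda$ or $\langle\nabla f(x)-g,h\rangle\ge\frac12E(h)$.
\item[(b)] If $x$ is a coordinatewise minimizer, then $E(h)\le\Lambda$, $I\subset\supp x$, and
\begin{equation}\label{eq:thr}
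\tfrac12\|Ae^{(i)}\|^2x_i^2+\beta|x_i|^p\ge\alpha\qquad\text{for all } i\in\supp x .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\langle g,h\rangle=-\langle g,\xdag\rangle$. This is zero if $I\subset\supp x$, and otherwise it is at most $\lambda\|\xdag\|_1\le\Gamma/4\le E(h)/4$. If $E(h)>\Lambda$, then also $N(h)<E(h)/4$, and \eqref{eq:I1} gives the claim.

(b) Lemma~\ref{lem:scalar} with $l=\|Ae^{(i)}\|^2$ yields \eqref{eq:thr} and shows that $g=\nabla f(x)$ is admissible in (a). Hence $E(h)\le\Lambda<\Gamma$, which forces $I\subset\supp x$.
\end{proof}

\section{Uniqueness and convergence rates results}\label{se3}

The functional $\Phi$ is coercive and weakly sequentially lower semi-continuous on $\ell^2$, so it has a global minimizer (cf.~\cite[Lemma~2]{WLHC}). Let $\xo$ be the minimizer of the strictly convex function $f$ on $\Sigma$. Every coordinatewise minimizer with support $I$ is stationary on $\Sigma$ and therefore equals $\xo$. Consequently, if there is no false minimizer of one of the three types, then $\xo$ is the only minimizer of this type, and it is the unique global minimizer.

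For $h=\xo-\xdag$, inequality \eqref{eq:I1} gives $\|Ah\|\le\delta+c_0\beta/J$. From $f(\xo)\le f(\xdag)$ and convexity we get $\|A\xo-\yd\|^2\le\delta^2+2c_0\beta\|h\|_1$. Therefore
\begin{equation}\label{eq:oracle}
\|\xo-\xdag\|_1\le\frac\delta J+\frac{c_0\beta}{J^2},\qquad\|A\xo-\yd\|\le\delta+\frac{2c_0\beta}J .
\end{equation}
We begin with a non-asymptotic criterion.

\begin{prop}\label{pro:crit}
Let Assumption~\ref{ass:basic} hold, and let $\Lambda<\min\{\Gamma,4\alpha\}$.
\begin{itemize}
\item[(a)] If \eqref{eq:gap} holds and $\frac L2(\Lambda/\beta)^{2/p}+\Lambda<\alpha$, there is no false coordinatewise minimizer.
\item[(b)] If \eqref{eq:gap} holds, there is no false stepwise minimizer.
\item[(c)] If $4\alpha|I|\le\Gamma$, there is no false global minimizer.
\end{itemize}
\end{prop}

\begin{proof}
Let $x$ be a minimizer of the respective type, $S:=\supp x$ and $h:=x-\xdag$.

(a) By Lemma~\ref{lem:gap}(b) we have $I\subset S$ and $\beta|x_i|^p\le\Lambda$ for $i\notin I$. Thus \eqref{eq:thr} cannot hold for any $i\notin I$.

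(b) Again $I\subset S$. Suppose that $j\in S\setminus I$. For $t\ne0$ the element
\[
z_t:=\xdag+t\sum_{i\in S\setminus(I\cup\{j\})}e^{(i)}
\]
has support $S\setminus\{j\}$, so $\Phi(x)\le\Phi(z_t)$. Letting $t\to0$ and using \eqref{eq:I2}, we obtain
\[
\alpha\le f(\xdag)-f(x)\le N(h)-\tfrac12E(h).
\]
In particular $E(h)\le4N(h)$. Hence $\alpha\le N(h)\le\Lambda/4$, a contradiction.

(c) If $I\not\subset S$, then $E(h)\ge\Gamma>\Lambda$. By \eqref{eq:I2} we get $f(x)-f(\xdag)>\Gamma/4\ge\alpha|I|$, which contradicts $\Phi(x)\le\Phi(\xdag)$. Hence $I\subset S$, and the argument in (b) shows that $S=I$.
\end{proof}

In view of \eqref{eq:oracle} we now choose
\begin{equation}\label{eq:choice}
\beta\asymp\delta,\qquad\alpha\asymp\delta^\theta,\qquad\theta>0 .
\end{equation}
The a priori rule of \cite{WLHC} for the quadratic misfit is the case $\theta=1$. Bounds on $\delta$ below may depend on $A$, $\xdag$, $p$, $L$, $\theta$ and the constants in \eqref{eq:choice}, but not on $\yd$.

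\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold with $\nu<1/2$, and choose the weights by \eqref{eq:choice}. For all sufficiently small $\delta$ the functional $\Phi$ has
\begin{itemize}
\item[(a)] exactly one coordinatewise minimizer if $\theta_0(\nu)\le\theta\le\theta_c(\nu)$,
\item[(b)] exactly one stepwise minimizer if $\theta_0(\nu)\le\theta\le\theta_s(\nu)$,
\item[(c)] exactly one global minimizer if $\theta_0(\nu)/2\le\theta\le\theta_s(\nu)$.
\end{itemize}
In each case this element is the global minimizer $\xo$, and it satisfies \eqref{eq:rate}. For $\nu=1/2$, assertion (a) holds for $0<\theta<2/p$, and also for $\theta=2/p$ if $A$ is compact, while (b) and (c) hold for $0<\theta<2$.
\end{thm}

\begin{proof}
Let $\nu<1/2$. In all three cases Lemma~\ref{lem:levels} gives $\Lambda=o(\Gamma)$ and $\Lambda=o(\alpha)$. If $\theta\ge\theta_0$, then $\lambda=\mathcal O(\delta^{\theta_0/2})=o(\Gamma)$, so \eqref{eq:gap} holds for small $\delta$. If $\theta\ge\theta_0/2$, then $\alpha=o(\Gamma)$. If $\theta\le\theta_c$, then
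\begin{equation}\label{eq:small}
(\Lambda/\beta)^{2/p}=o\big(\delta^{2(\theta_s-1)/p}\big)=o(\delta^{\theta_c})=o(\alpha).
\end{equation}
Thus Proposition~\ref{pro:crit} applies, and \eqref{eq:oracle} gives the rate. The open ranges for $\nu=1/2$ follow by passing to a slightly smaller $\nu$.

It remains to treat $\nu=1/2$, $\theta=2/p$ and compact $A$. Here \eqref{eq:gap} holds for small $\delta$, and $\Lambda=\mathcal O(\delta^2)$. Take any sequence of coordinatewise minimizers $x$ with $\delta\to0$, and put $v:=\delta^{-1/p}(x-\xdag)$. Lemma~\ref{lem:gap}(b) gives $I\subset\supp x$, $\|Av\|=\mathcal O(\delta^{1-1/p})\to0$ and $\|v_{I^c}\|_2=\mathcal O(1)$. By \eqref{eq:split} the sequence $v$ is bounded, and by injectivity it tends weakly to zero. Since $\|Ae^{(i)}\|\to0$ as $i\to\infty$, it follows that $\sup_i\|Ae^{(i)}\|\,|v_i|\to0$. Uniformly in $i\notin I$, the left-hand side of \eqref{eq:thr} is therefore $o(\delta^{2/p})+\mathcal O(\delta^2)=o(\alpha)$. So eventually $\supp x=I$.
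\end{proof}

Part (c) is included for comparison. Its range always contains $\theta=1$, whereas the ranges in (a) and (b) are empty for small $\nu$.

The sequential discrepancy principle (cf.~\cite{AHM14}) may also be run with local minimizers in place of global ones.

\begin{cor}\label{cor:sdp}
Let $\theta$ be admissible in Theorem~\ref{thm:main}(a) or (b). Fix $\beta_0,\eta>0$, $0<q<1$ and $\tau>1$. For $j=0,1,\dots$ let $x^{[j]}$ be an arbitrary minimizer of the corresponding type for the weights $\beta_j:=q^j\beta_0$ and $\alpha_j:=\beta_j^\theta/\eta$. For small $\delta$ there is a first index $j_*$ with $\|Ax^{[j_*]}-\yd\|\le\tau\delta$. The element $x^{[j_*]}$ is the global minimizer for its weights and satisfies \eqref{eq:rate}.
\end{cor}

\begin{proof}
Put $c_1:=(\tau-1)J/(2c_0)$. For small $\delta$ some $\beta_j$ lies in $(qc_1\delta,c_1\delta]$. By Theorem~\ref{thm:main} and \eqref{eq:oracle} the corresponding residual is at most $\tau\delta$. Hence $j_*$ exists and $\beta_{j_*}>qc_1\delta$.

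For $x=x^{[j_*]}$ and small $\delta$ we have $\|A\|\,\|x\|_2\ge\|y\|/2$. Stationarity on $\supp x$ and $p-1\le1$ give
\[
\beta_{j_*}\|x\|_2^{p-1}\le\beta_{j_*}\|\psi(x)\|_2\le\|A\|\tau\delta .
\]
Thus $\beta_{j_*}\asymp\delta$, and Theorem~\ref{thm:main} applies once more.
\end{proof}

We turn to iterative thresholding. Given $x^0\in\ell^2$, put $v^k:=x^k-L^{-1}A^*(Ax^k-\yd)$ and choose
\begin{equation}\label{eq:iht}
x_i^{k+1}\in\operatorname*{argmin}_{s\in\mathbb R}\Big\{\frac L2(s-v_i^k)^2+\frac\beta p|s|^p+\alpha\sgn|s|\Big\},\qquad i\in\mathbb N .
\end{equation}
For $p=2$ this is hard thresholding followed by multiplication with $L/(L+\beta)$. By Lemma~\ref{lem:scalar} we have $x^{k+1}\in\ell^0$. Up to a constant, the function in \eqref{eq:iht} is the restriction of $\Phi$ to the $i$-th coordinate at $x^k$ plus $\frac12(L-\|Ae^{(i)}\|^2)(s-x_i^k)^2$. Hence every coordinatewise minimizer is a fixed point of the iteration.

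\begin{thm}\label{thm:iht}
Under the conditions of Theorem~\ref{thm:main}(a) with $\nu<1/2$, there are $C,\delta_0>0$ with the following property. If $\delta\le\delta_0$, $\rho\ge1$ and $\|x^0-\xdag\|_2\le\rho$, then
\[
\supp x^k=I\qquad\text{and}\qquad\|x^{k+1}-\xo\|_2\le(1-J^2/L)\,\|x^k-\xo\|_2
\]
for all $k\ge C\rho^{2-p}\delta^{-1}\log(\rho/\delta)$. In particular, \eqref{eq:iht} converges to the global minimizer from every starting point.
\end{thm}

\begin{proof}
We use the metric of the surrogate functional from \cite{DDD04}. Let $M:=L\,\mathrm{Id}-A^*A$, $h^k:=x^k-\xdag$ and $V_k:=\langle Mh^k,h^k\rangle\asymp\|h^k\|_2^2$. By Lemma~\ref{lem:scalar} with $l=L$, the element
\[
g:=L(x^{k+1}-v^k)+\beta\psi(x^{k+1})=\nabla f(x^{k+1})+M(h^{k+1}-h^k)
\]
is admissible in Lemma~\ref{lem:gap}(a) for $x=x^{k+1}$. So either $E(h^{k+1})\le\Lambda$, or
\begin{equation}\label{eq:descent}
E(h^{k+1})\le2\langle M(h^k-h^{k+1}),h^{k+1}\rangle\le V_k-V_{k+1}.
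\end{equation}
In the first case \eqref{eq:split} gives
\[
V_{k+1}\le V_*:=2LC_0^2\big(\Lambda+(\Lambda/\beta)^{2/p}\big)+\delta^2,
\]
and $V_*=o(\alpha)$ by \eqref{eq:small} and $\theta<2$. In both cases $V_{k+1}\le\max\{V_k,V_*\}$. Hence $\|h^k\|_2\le C_1\rho$ for all $k$, with $C_1$ independent of $\delta$ and $\rho$.

For $k\ge1$ it follows that $\|h^k_{I^c}\|_p^p\ge(C_1\rho)^{p-2}\|h^k_{I^c}\|_2^2$. By \eqref{eq:split} we get $E(h^k)\ge c_2\delta\rho^{p-2}V_k$ with a constant $0<c_2\le1$. Together with \eqref{eq:descent} this yields
\[
V_{k+1}\le\max\big\{(1+c_2\delta\rho^{p-2})^{-1}V_k,\ V_*\big\}.
\]
Since $V_0\le L\rho^2$ and $V_*\ge\delta^2$, we have $V_k\le V_*$ for all $k$ in the stated range.

For these $k$ we have $\|h^k\|_2^2=o(\alpha)$, and so $I\subset\supp x^k$. For $i\notin I$ we obtain
\[
\tfrac L2|x_i^k|^2+\beta|x_i^k|^p=o(\alpha)+o(\delta\alpha^{p/2})=o(\alpha),
\]
because $\theta\le2/p$ implies $\theta(1-p/2)\le1$. Lemma~\ref{lem:scalar} then shows that $x_i^k=0$.

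From now on \eqref{eq:iht} is the proximal gradient iteration for $f$ on $\Sigma$, whose fixed point is $\xo$. Its proximal step is nonexpansive, and its gradient step contracts by the factor $1-J^2/L$.
\end{proof}

\section{The special case of block operators: sharpness}\label{se4}

We now construct operators for which the restrictions on $\theta$ in Theorem~\ref{thm:main}(a) and (b) are needed. Fix $0<\mu<1/2$ and $m\in\mathbb N$, and divide $\mathbb N$ into consecutive blocks of length $n:=m+1$, numbered $k=0,1,2,\dots$. Let $\one_k$ be the indicator sequence of block $k$. For $x\in\ell^2$ let $s_k(x)$ be the mean of $x$ over block $k$, and let $d_k(x)\in\mathbb R^n$ be the vector of deviations from this mean. With $\sigma_k:=2^{-k}$ and $\epsilon_k:=\sigma_k^{2\mu}$ we define $A:\ell^2\to\mathbb R\oplus\ell^2\oplus\ell^2$ by
\begin{equation}\label{eq:A}
Ax:=\Big(\sum_{k\ge0}\epsilon_ks_k(x),\ \big(\sigma_ks_k(x)\big)_{k\ge1},\ \Big(\frac{d_k(x)}{k+1}\Big)_{k\ge0}\Big).
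\end{equation}
We take $\xdag:=\one_0$, so that $y=(1,0,0)$. A full block with a large number can imitate $\xdag$, while the third component makes an incomplete block expensive.

\begin{lemma}\label{lem:A}
The operator \eqref{eq:A} is compact and injective, and $e^{(i)}\in\Ran((A^*A)^\nu)$ for all $i\in\mathbb N$ and all $0<\nu<\mu$.
\end{lemma}

\begin{proof}
The operator is a rank one perturbation of a block diagonal operator whose blocks tend to zero in norm, so it is compact. We have $|d_k|\le(k+1)\|Ax\|$ for all $k$, and $|s_k|\le2^k\|Ax\|$ for $k\ge1$. Splitting the next sum where $2^k\|Ax\|$ passes $\|x\|_2$, we also get
\[
|s_0|\le\|Ax\|+\sum_{k\ge1}2^{-2\mu k}\min\{2^k\|Ax\|,\|x\|_2\}\le C\|Ax\|^{2\mu}\|x\|_2^{1-2\mu}.
\]
Hence $|x_i|\le C_i\|Ax\|^{2\mu}\|x\|_2^{1-2\mu}$ for every $i$, and $A$ is injective. Let $P_t$ be the spectral projection of $A^*A$ for $[0,t]$. The choice $x=P_te^{(i)}$ gives $\|P_te^{(i)}\|_2\le C_it^\mu$. Thus $\int t^{-2\nu}\,d\|P_te^{(i)}\|_2^2<\infty$ for $\nu<\mu$.
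\end{proof}

We call a block of a sequence \emph{incomplete} if it contains a zero entry. In that case $|s_k|\le|d_k|$. With $Q^2:=\sum_k(k+1)^2\epsilon_k^2<\infty$, the Cauchy--Schwarz inequality shows for any set $\mathcal K$ of incomplete blocks of $w$ that
\begin{equation}\label{eq:Q}
\Big|\sum_{k\in\mathcal K}\epsilon_ks_k(w)\Big|\le Q\Big(\sum_{k\ge0}\frac{|d_k(w)|^2}{(k+1)^2}\Big)^{1/2}\le Q\|Aw\| .
\end{equation}

Let $\yd=y$, and let $x$ minimize $f$ among the sequences supported in a finite set $\mathcal B$ of blocks. Since $f$ is strictly convex and invariant under permutations within blocks, we have $x=\sum_{k\in\mathcal B}t_k\one_k$. With $r:=1-\sum_{k\in\mathcal B}\epsilon_kt_k$ the optimality conditions read
\begin{equation}\label{eq:opt}
r=n\beta\psi(t_0)\quad\text{if } 0\in\mathcal B,\qquad\epsilon_kr=\sigma_k^2t_k+n\beta\psi(t_k)\quad\text{for } 1\le k\in\mathcal B .
\end{equation}
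So $r$ and all $t_k$ have the same sign. They are positive because $r+\sum\epsilon_kt_k=1$.

\begin{lemma}\label{lem:moves}
Let $x$ be as above, let $k\in\mathcal B$ and $z\in\ell^0$.
\begin{itemize}
\item[(a)] If all blocks of $z$ outside $\mathcal B$ are incomplete, then $f(z)\ge f(x)-Q^2r^2/2$.
\item[(b)] If $z$ arises from $x$ by setting one entry of block $k$ to zero, then $f(z)\ge f(x)+t_k^2/(4(k+1)^2)$.
\item[(c)] If $z$ is supported in the blocks $\mathcal B\setminus\{k\}$, then $f(z)\ge f(x)+n(1-1/p)\beta t_k^p$.
\end{itemize}
\end{lemma}

\begin{proof}
With $w:=z-x$ we have
\[
f(z)=f(x)+\langle\nabla f(x),w\rangle+\tfrac12\|Aw\|^2+\beta\sum_iD_i,
\]
where $D_i:=\frac1p|z_i|^p-\frac1p|x_i|^p-\psi(x_i)w_i\ge0$. The gradient vanishes on the blocks in $\mathcal B$, and $\langle\nabla f(x),w\rangle=-r\sum_{l\notin\mathcal B}\epsilon_ls_l(w)$. In (a) this term is at least $-Qr\|Aw\|$ by \eqref{eq:Q}, which gives the claim. In (b) and (c) it is zero. For $i$ in block $k$ we use $\|Ae^{(i)}\|^2\ge(1-1/n)(k+1)^{-2}$ in (b), and $D_i=(1-1/p)t_k^p$ in (c).
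\end{proof}

To include local searches of greater depth, we call $x\in\ell^0$ \emph{$m$-stable} if $\Phi(x)\le\Phi(z)$ for all $z\in\ell^0$ with $|\supp z\setminus\supp x|\le m$. Such a point is a stepwise minimizer and also resists swaps of up to $m$ indices with full refitting (cf.~\cite{HazMaz20}). Global minimizers are $m$-stable.

\begin{thm}\label{thm:sharp}
For the operator \eqref{eq:A}, $\xdag=\one_0$ and exact data, there are $c,C,\overline\varepsilon>0$ such that the following holds for all $0<\alpha,\beta\le\overline\varepsilon$.
\begin{itemize}
\item[(a)] If $\alpha\ge C\beta^{\theta_0(\mu)}$, there is an $m$-stable point $x$ which is not a global minimizer, whose support is disjoint from $I$, and for which $\|x\|_2\ge c\beta^{-\mu/(1-(2-p)\mu)}$.
\item[(b)] If $\alpha\le c\beta^{\theta_s(\mu)}$, every global minimizer is false.
\item[(c)] If $\alpha\le c\beta^{\theta_c(\mu)}/\log^2\beta$, there is a false coordinatewise minimizer.
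\end{itemize}
\end{thm}

\begin{proof}
(a) Let $k\ge1$ be minimal with $\sigma_k^{2(1-(2-p)\mu)}\le\beta$. Then
\[
\gamma:=\sigma_k^2\epsilon_k^{-2}+n\beta\epsilon_k^{-p}\asymp\sigma_k^{2-4\mu}\asymp\beta^{\theta_0(\mu)/2}.
\]
Take $\mathcal B=\{k\}$ and $x=t_k\one_k$. Since $t_k<1/\epsilon_k$, condition \eqref{eq:opt} gives $r\le\gamma$. Moreover, $f(x)\le f(\one_k/\epsilon_k)\le\gamma$. For small $\beta$ we get $t_k=(1-r)/\epsilon_k\ge1/(2\epsilon_k)>1$, which yields the bound on $\|x\|_2$. It also yields $f(x)>n\beta/p=f(\xdag)$. As $\|x\|_0=\|\xdag\|_0$, the point $x$ is not a global minimizer.

Now let $z$ have at most $m=n-1$ nonzero entries outside block $k$. Then all other blocks of $z$ are incomplete, and there are three cases.
\begin{itemize}
\item If $\supp z=\supp x$, then $\Phi(z)\ge\Phi(x)$ by the definition of $x$.
\item If $\supp z\supsetneq\supp x$, then $\Phi(z)\ge\Phi(x)+\alpha-Q^2\gamma^2/2$ by Lemma~\ref{lem:moves}(a). This is at least $\Phi(x)$ if $C$ is large enough.
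\item Otherwise all blocks of $z$ are incomplete. The last components of $Az$ and $Az-y$ agree, so the first inequality in \eqref{eq:Q} gives
\[
1\le\Big|1-\sum_l\epsilon_ls_l(z)\Big|+\Big|\sum_l\epsilon_ls_l(z)\Big|\le(1+Q)\|Az-y\| .
\]
Hence $\Phi(z)\ge\frac12(1+Q)^{-2}>\gamma+n\alpha\ge\Phi(x)$ if $\overline\varepsilon$ is small enough.
\end{itemize}

(b) Put $T_k:=\epsilon_k^{1/(p-1)}$, and let $k\ge1$ be minimal with $\sigma_k^2T_k^{2-p}\le\beta$. Then $T_k\asymp\beta^{\theta_c(\mu)/2}$ and $k\asymp|\log\beta|$. Take $\mathcal B=\{0,k\}$ and $x=t_0\one_0+t_k\one_k$. From $t_0<1$ and \eqref{eq:opt} we get $r\le n\beta$ and $t_k\le T_k$. Therefore $t_0=1-r-\epsilon_kt_k\ge1/2$ for small $\beta$, and so $r\ge n\beta/2$. Since $\sigma_k^2t_k\le\sigma_k^2T_k^{2-p}t_k^{p-1}\le\beta t_k^{p-1}$, the second condition in \eqref{eq:opt} gives $t_k^{p-1}\ge\epsilon_k/4$. Thus
\[
t_k\asymp\beta^{\theta_c(\mu)/2},\qquad\beta t_k^p\asymp\beta^{\theta_s(\mu)}.
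\]
For every $z$ with support $I$, Lemma~\ref{lem:moves}(c) shows that $\Phi(z)-\Phi(x)\ge n\big((1-1/p)\beta t_k^p-\alpha\big)$. This is positive if $c$ is small enough.

(c) By (b) we may assume that $\alpha>c\beta^{\theta_s(\mu)}$. We show that the point $x$ from (b) is a coordinatewise minimizer. Since $\theta_s(\mu)<2$ and $r\le n\beta$, we have $\alpha\ge Q^2r^2/2$ for small $\beta$. By Lemma~\ref{lem:moves}(a), activating a new component does not decrease $\Phi$. Neither does changing a nonzero component to another nonzero value. By Lemma~\ref{lem:moves}(b), setting a component to zero raises $f$ by at least
\[
\min\Big\{\frac1{16},\ \frac{t_k^2}{4(k+1)^2}\Big\}\asymp\frac{\beta^{\theta_c(\mu)}}{\log^2\beta},
\]
which exceeds $\alpha$ if $c$ is small enough.
\end{proof}

Choosing $\mu$ slightly larger than $\nu$, we see that for $\nu<1/2$ neither interval in Theorem~\ref{thm:main}(a) and (b) can be enlarged at either end. The next proposition shows the same for $\nu=1/2$, and that further smoothness does not help. This time the false components are created by the noise.

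\begin{prop}\label{pro:noise}
There are a compact injective $A$, with $e^{(i)}\in\Ran((A^*A)^\nu)$ for all $i$ and all $\nu>0$, and a sparse $\xdag$ with the following property. Let $\beta\asymp\delta^b$ with $1\le b\le2$, and let $\alpha\asymp\delta^\theta$ with $\theta>2(2-b)/p$. For small $\delta$ there are data $\yd$ for which $\Phi$ has a false coordinatewise minimizer $x$ with $\|x-\xdag\|_2\ge c\,\delta^{(2-b)/p}$. If $\theta>2$, all global minimizers for these data are false.
\end{prop}

\begin{proof}
In \eqref{eq:A} replace $\epsilon_k$ by $0$ for $k\ge1$, and keep $\xdag=\one_0$. Then $A$ is compact and injective, and $A^*A$ is block diagonal, which gives the range conditions. Put $T:=(\delta^2/\beta)^{1/p}$. Since $\delta/T$ behaves like a positive power of $\delta$, there is $k\asymp|\log\delta|$ with $\zeta:=\sigma_kT/\delta\in(1/2,1]$. Let $\yd:=(1,\delta e^{(k)},0)$.

Now $f$ decouples over the blocks. Its minimizer over all of $\ell^0$ is $x=t_0\one_0+t_k\one_k$, where $1-t_0=n\beta t_0^{p-1}$ and $\sigma_k\delta=\sigma_k^2t_k+n\beta t_k^{p-1}$. Thus $t_0\ge1/2$ for small $\delta$. The quotient $u:=t_k/T$ solves $\zeta=\zeta^2u+nu^{p-1}$, so $t_k\asymp T\asymp\delta^{(2-b)/p}$.

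No change of $x$ decreases $f$. Parts (b) and (c) of Lemma~\ref{lem:moves} remain valid, since their proofs use only the stationarity of $x$ on its blocks. By the first of them, deleting a component raises $f$ by at least a multiple of $T^2/\log^2\delta$, which exceeds $\alpha$ for small $\delta$. So $x$ is a coordinatewise minimizer. By the second and $\beta t_k^p\asymp\delta^2$, the point $x$ has a smaller value of $\Phi$ than any point with support $I$ if $\theta>2$.
\end{proof}

We can now answer the question posed in the introduction.

\begin{thm}\label{thm:crit}
Let $1<p\le2$, and let $\nu_*$ be given by the following table, where each equation stands for its positive root.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
 & $\beta=\eta\alpha$, $\eta$ fixed & $\alpha,\beta$ independent\\ \hline
coordinatewise & $\max\{\frac1{p+2},\frac{p-1}p\}$ & $(2-p)\nu^2+3(p-1)\nu=p-1$\\
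stepwise & $\frac1{p+2}$ & $2(2-p)\nu^2+(p-1)(p+4)\nu=p-1$\\ \hline
\end{tabular}
\end{center}
\begin{itemize}
\item[(a)] Let Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold with $\nu\ge\nu_*$, and let $A$ be compact if $\nu_*=1/2$. Use \eqref{eq:choice} with $\theta=1$ in the first column and with $\theta=\theta_0(\nu_*)$ in the second. For small $\delta$ there is exactly one minimizer of the given type. It is global and satisfies \eqref{eq:rate}.
\item[(b)] If $0<\nu<\nu_*$, there are a compact injective $A$, with $e^{(i)}\in\Ran((A^*A)^\nu)$ for all $i$, and a sparse $\xdag$ such that, for exact data, $\Phi$ has a false minimizer of the given type for all sufficiently small weights of the given form. In the second row this minimizer can be made $m$-stable for any prescribed $m$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:theta}, the inequalities $\theta_0(\nu)\le1$ and $\theta_c(\nu)\ge1$ are equivalent to $\nu\ge1/(p+2)$ and $\nu\ge(p-1)/p$, respectively, and $\theta_s(\nu)>1$ always holds. Clearing denominators shows that $\theta_0(\nu)\le\theta_c(\nu)$ and $\theta_0(\nu)\le\theta_s(\nu)$ hold exactly when $\nu$ is at least the root in the first and second row, respectively. Hence (a) is Theorem~\ref{thm:main} with the exponent $\nu_*$.

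For (b) choose $\nu<\mu<\nu_*$ and use Lemma~\ref{lem:A} and Theorem~\ref{thm:sharp}. In the first column we have $\theta_0(\mu)>1$ or, in the first row, possibly $\theta_c(\mu)<1$ instead. Then part (a) or part (c) of that theorem applies to $\alpha=\beta/\eta$ for small $\beta$. In the second column we have $\theta_c(\mu)<\theta_0(\mu)$ or $\theta_s(\mu)<\theta_0(\mu)$, according to the row. Then parts (a) and (c), or parts (a) and (b), together cover all small pairs $(\alpha,\beta)$.
\end{proof}

For fixed $\eta$, Theorem~\ref{thm:main}(c) with $\delta=\beta$ shows that the global minimizer in these counterexamples has the right support. The failure is thus caused by non-global minimizers alone. Since coordinatewise minimizers are fixed points of \eqref{eq:iht}, Theorems~\ref{thm:iht} and \ref{thm:sharp} also show that the upper right entry is the critical exponent for support recovery by iterative thresholding from every starting point.

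\section{An example and extended discussion}\label{se5}

\subsection{Integration and the Haar basis}
Let $(\widetilde Au)(s)=\int_0^su(t)\,dt$ on $L^2(0,1)$, and let $A$ be its composition with the synthesis operator of the Haar basis. The range condition of \cite{WLHC} fails in this case \cite[Proposition~4.1]{FleHeg15}. The operator $\widetilde A^*\widetilde A$ has the eigenfunctions $\cos((k-\frac12)\pi t)$ with eigenvalues $((k-\frac12)\pi)^{-2}$, and a step function has coefficients $\mathcal O(1/k)$ in this system. So Assumption~\ref{ass:smooth} holds for every sparse $\xdag$ and every $\nu<1/4$.

By Theorem~\ref{thm:main}, the choice \eqref{eq:choice} excludes, for small $\delta$, false stepwise and false coordinatewise minimizers if
\[
\frac4{p+2}<\theta<\frac{4p-2}{3p-2}\qquad\text{and}\qquad\frac4{p+2}<\theta<\frac2{3p-2},
\]
respectively. The first interval is nonempty for all $1<p\le2$, and the second is nonempty for $p<6/5$. For the exponent $p=1.1$ used in the experiments of \cite{WLHC} one may take $\beta=\delta$ and $\alpha=\delta^{3/2}$. For small $\delta$, the iteration \eqref{eq:iht} then converges from any starting point to the global minimizer, which satisfies \eqref{eq:rate}.

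\subsection{Extended discussion}
The rules in Theorem~\ref{thm:crit}(a) do not require the value of $\nu$. For $p=2$ one takes $\beta\asymp\delta$, together with $\alpha\asymp\delta^{2/3}$ for coordinatewise and $\alpha\asymp\delta^{4/3}$ for stepwise methods. Both exponents in the second column of the table tend to $0$ as $p\to1$. Hence any positive smoothness suffices if $p$ is close enough to $1$ and the weights are decoupled. For fixed $\eta$ the situation is different: the coordinatewise exponent is smallest at $p=\sqrt2$, where it equals $1-1/\sqrt2$.

For $p=2$ and fixed $\eta$, the rule $\alpha\asymp\delta$ is the only power law $\alpha\asymp\delta^\theta$, $1\le\theta\le2$, that excludes false coordinatewise minimizers for all compact operators satisfying the range condition. This follows from Theorem~\ref{thm:main} and Proposition~\ref{pro:noise} with $b=\theta$. For the rule $\alpha\asymp\delta^2$, which is examined numerically at the end of \cite{WLHC}, the same proposition gives coordinatewise minimizers that do not converge to $\xdag$ at all.

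The critical exponents are worst-case values over all operators of a given smoothness, and a particular operator may behave better. The admissible noise level depends on $A$ and $\xdag$, so there is no conflict with the hardness of $\ell^0$-minimization in general. For $\nu=1/2$, Proposition~\ref{pro:crit} and Lemma~\ref{lem:levels} make this dependence explicit, and $A$ enters only through $L$ and $K$. Our proofs use the quadratic misfit in a Hilbert space. Banach data spaces, general convex complements and nonlinear operators are not covered.

\end{document}
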